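# Learning Strongly Log-Concave Distributions in Quasi-Polynomial Time, up to Random Deletions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strongly log-concave (SLC) distributions on subsets of $n$ items model diversity and admit efficient sampling. Robinson, Sra and Jegelka asked how such models can be learned from data. We give a learning algorithm for the entire class, with no parametric assumption. If each item of an SLC sample is deleted independently with probability $\sigma$, the resulting distribution can be learned to KL divergence $\varepsilon$ in time $n^{O(\sigma^{-1}\log^4(n/\varepsilon))}$. Hence every SLC distribution can be imitated in quasi-polynomial time, up to an arbitrarily small constant fraction of its items. Without deletions, the same algorithm comes within any fixed $\varepsilon$ of the optimal log-likelihood per item in polynomial time. We also prove that $n^{\Omega(\sigma^{-1}\log n)}$ samples are necessary with deletions, and that $2^{n^{\Omega(1)}}$ are necessary for total variation learning without them. The main tools are polynomial approximation theorems that hold under every SLC distribution.

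## 1 Introduction

A probabilistic model of diverse subsets is useful only if it can be fitted to data. Robinson, Sra and Jegelka [25] proposed strongly log-concave (SLC) distributions as a flexible family of such models. The family contains determinantal point processes (DPPs) and all strongly Rayleigh measures. It also contains the uniform distribution on the independent sets of any matroid, and DPPs with a tunable exponent and a size budget. They developed sampling and mode finding for this family, and left learning open.

The class is very large. It has exponentially many degrees of freedom, and its members may have interactions of every order. Even its parametric subfamilies are hard to fit: maximum likelihood estimation is NP-hard for DPPs [19], and exponentiated DPPs lose the determinantal formulas for marginals.

We show that strong log-concavity alone suffices for learning. Suppose that a random part of a sample is revealed, and we must predict which other items the sample contains. We prove that the optimal predictor is very close to a low-degree polynomial in the revealed items. It can therefore be found by convex optimization. The fitted predictors define a generative model that grows a set one item at a time.

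**Contributions.**

- We prove that under any SLC distribution, random deletions damp functions orthogonal to low-degree polynomials (Theorem 3). We deduce two polynomial approximation theorems (Theorems 4 and 5).
- We learn every randomly thinned SLC distribution in KL divergence in quasi-polynomial time (Theorem 6). This gives a learner for every SLC distribution in transport distance (Corollary 7).
- We give a polynomial-time approximation scheme for the optimal log-likelihood per item (Theorem 8).
- We show that marginals of polylogarithmic order nearly determine an SLC distribution, up to thinning (Corollary 9).
- We prove that the quasi-polynomial cost in Theorem 6 is unavoidable, and that the thinning cannot be removed (Theorem 10).

The learner is improper: its output is an efficient sampler, which need not itself be SLC.

### 1.1 Related work

**Learning models of diversity.** Urschel, Brunel, Moitra and Rigollet [26] recover a real DPP kernel whose nonzero entries are bounded below. Their sample complexity is exponential in the cycle sparsity of the kernel. The DPP learner of Gatmiry, Aliakbarpour and Jegelka [16] needs no such assumption, but uses exponentially many samples. Aaronson and Grewal [1] ask for an efficient learner for complex projection DPPs. For general homogeneous SLC distributions, the entropy bound of Anari, Oveis Gharan and Vinzant [5] implies that a product model loses at most one nat per item. Theorem 8 replaces one by any $\varepsilon>0$.

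**Functional inequalities.** The theory of SLC polynomials and their random walks was developed in [3, 4, 8, 15]. Our thinning process underlies the field dynamics [12] and negative-fields localization [13]; see [11] for its use with non-homogeneous SLC distributions. We use a Bochner identity of the type introduced in [7]. The monotonicity argument behind Theorem 3 is modeled on the log-convexity method for heat equations, and on the work of Klartag and Putterman [22]. For homogeneous distributions, closely related spectral estimates appear in [3, 18, 21]. Iterating a Poincaré inequality, as in Lemma 12, is a standard device in higher-order concentration [2].

**Low-degree learning.** Linial, Mansour and Nisan [23] use Fourier analysis to pass from low degree on random restrictions to low degree overall. Theorem 5 follows this plan without a Fourier basis. Kanade and Mossel [20] suggested Markov chain eigenfunctions as a substitute for that basis. Our algorithm is a discrete diffusion model [9] trained with a score-entropy loss [24]. Polynomial regression has been combined with diffusion to learn Gaussian mixtures [10, 17].

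## 2 Background and setup

**Notation.** Let $n\ge2$. We write $T\cup i$ for $T\cup\{i\}$ and $\partial^T=\prod_{i\in T}\partial_i$. For $i\notin T$ put $D_ig(T)=g(T\cup i)-g(T)$, and let $D_R=\prod_{i\in R}D_i$. The space $\mathcal P_d$ of polynomials of degree at most $d$ is spanned by the functions $T\mapsto\mathbf 1\{R\subseteq T\}$ with $|R|\le d$. Its dimension is at most $(n+1)^d$. For $S\sim\pi$ we write $\pi[R]=\Pr(R\subseteq S)$. Logarithms are natural.

**SLC distributions.** The generating polynomial of a distribution $\pi$ on $2^{[n]}$ is $f(z)=\sum_S\pi(S)\prod_{i\in S}z_i$.

**Definition 1.** The distribution $\pi$ is *strongly log-concave* if, for every $T$, the polynomial $\partial^Tf$ is either zero or log-concave on the positive orthant.

We assume neither homogeneity nor any condition on the support. The following form of the local criterion in [4, 25] shows that the models proposed in [25] satisfy this definition. Closure under powers also appears in [11].

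**Proposition 2.** *Suppose the support of $\pi$ is closed under taking subsets. Then $\pi$ is SLC if and only if, for every $T$ in the support,*
$$\Big(\pi(T\cup i)\,\pi(T\cup j)-\mathbf 1\{i\ne j\}\,\pi(T)\,\pi(T\cup\{i,j\})\Big)_{i,j\notin T}\succeq0 .$$
*In that case the distribution proportional to $\pi(S)^\alpha\mathbf 1\{|S|\le k\}$ is SLC for all $0<\alpha\le1$ and all $k\ge0$.*

**Thinning.** Draw $S\sim\pi$ and independent uniform times $\tau_1,\dots,\tau_n\in[0,1]$. Let
$$X_t=\{i\in S:\tau_i\le t\},$$
and let $\pi_t$ be the law of $X_t$. Thus $\pi_{1-\sigma}$ is obtained by deleting each item with probability $\sigma$. For a function $g$ we write
$$g_t(T)=\mathbb E[g(S)\mid X_t=T].$$

If $\pi$ is SLC, then so are the following three distributions, as their generating polynomials show.

- The thinning $\pi_t$, with polynomial $f((1-t)\mathbf 1+tz)$.
- The law $\pi^R$ of $S\setminus R$ given $R\subseteq S$, with polynomial proportional to $\partial^Rf(z)$.
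- The law $\pi^{t,T}$ of $S\setminus T$ given $X_t=T$, with polynomial proportional to $\partial^Tf((1-t)z)$.

**Learning.** The learner receives independent samples and returns a sampler for a distribution $\widehat\pi$. Time bounds cover both training and the expected cost of drawing from $\widehat\pi$. They also bound the number of samples. Guarantees are stated in expectation over training.

## 3 Polynomial approximation under SLC distributions

Under a product measure, noise damps the high-degree Fourier coefficients. Our first result is an analogue for SLC distributions. All proofs for this section are in Appendix A.

**Theorem 3.** *Let $\pi$ be SLC, and let $g$ be orthogonal to $\mathcal P_d$ in $L^2(\pi)$. Then for $0\le t\le1$,*
$$\mathbb E\,g_t(X_t)^2\le t^{d+1}\,\mathbb E\,g(S)^2 .$$

Theorem 3 implies that functions with little sensitivity to deletions are close to polynomials. For $g:2^{[n]}\to\mathbb R$ define
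$$\mathcal E_\pi(g)=\mathbb E\sum_{i\in S}\big(g(S)-g(S\setminus i)\big)^2 .$$

**Theorem 4.** *If $\pi$ is SLC, then $\operatorname{Var}_\pi g\le\mathcal E_\pi(g)$, and for every $d\ge0$,*
$$\min_{q\in\mathcal P_d}\mathbb E_\pi(g-q)^2\le\frac{4\,\mathcal E_\pi(g)}{d+1}.$$

Parities under the uniform distribution show that this is sharp up to a constant. As an example, a monotone submodular $g$ with values in $[0,1]$ has $\mathcal E_\pi(g)\le1$. It can therefore be approximated with degree independent of $n$ under every SLC distribution, as was known for product distributions [14].

Learning to small total KL divergence requires errors that are polynomially small in $n$, which Theorem 4 cannot provide at low degree. The next theorem provides them for conditional expectations. It assumes no regularity of $g$.

**Theorem 5.** *Let $\pi$ be SLC, let $|g|\le1$, and let $0<t\le1-\sigma<1$. For all integers $j\ge1$ and $d\ge16\sigma^{-1}j^3\log(8n)$,*
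$$\min_{q\in\mathcal P_d}\|g_t-q\|_{L^2(\pi_t)}\le2^{1-j}.$$

## 4 Learning strongly log-concave distributions

The process $(X_t)$ is Markov. It starts at $\varnothing$, ends at $S$, and adds item $i$ at rate $P_i(t,T)/(1-t)$, where
$$P_i(t,T)=\Pr(i\in S\setminus X_t\mid X_t=T).$$
We estimate $P_i$ by regression and then run the process with the estimated rates.

Given an accuracy $\varepsilon\in(0,1/2)$, put $\eta=(\varepsilon/10n)^2$. Let $\log_\eta$ equal $\log$ on $[\eta,\infty)$, and extend it to the left by its tangent line. For $Z\in\{0,1\}$ we use the loss
$$\ell(y,Z)=\max(y,\eta)-Z\log_\eta y ,$$
which is convex and $(1/\eta)$-Lipschitz in $y$.

> **Algorithm 1** (growth model of degree $d$)
>
> *Training.*
> 1. Draw $N=C(n+1)^d\eta^{-4}$ samples $S^{(1)},\dots,S^{(N)}$, where $C$ is a large absolute constant. Give their items independent uniform times, which defines $X_t^{(r)}$.
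> 2. For each $i\in[n]$ and $t\le1-\eta$, find $Q_{i,t}\in\mathcal P_d$ that minimizes, to within $\eta$,
> $$\frac1N\sum_{r=1}^N\ell\Big(Q\big(X_t^{(r)}\big),\ \mathbf 1\{i\in S^{(r)}\setminus X^{(r)}_t\}\Big).$$
> 3. Let $\widehat P_i(t,\cdot)$ be $Q_{i,t}$ clipped to $[\eta,1]$.
>
> *Generation.*
> 1. Start from $T=\varnothing$. Until time $1-\eta$, add each missing item $i$ at rate $\widehat P_i(t,T)/(1-t)$. Afterwards add it at rate $1$.
> 2. Return the set at time $1$. Call its law $\widehat\pi$.

The training data change at no more than $nN$ values of $t$. So there are at most $n(nN+1)$ convex programs to solve. Each becomes a linear program after a polygonal approximation of the logarithm. The rates are at most $1/\eta$, so generation is also efficient. The total cost is polynomial in $(n+1)^d/\varepsilon$.

Our main result is the following. Proofs for this section are in Appendix B.

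**Theorem 6.** *Let $\nu$ be any SLC distribution, let $0<\sigma<1$, and let $\pi=\nu_{1-\sigma}$. On samples from $\pi$, Algorithm 1 with $d=O(\sigma^{-1}\log^4(n/\varepsilon))$ achieves*
$$\mathbb E\,\mathrm{KL}(\pi\,\|\,\widehat\pi)\le\varepsilon$$
*in time $n^{O(\sigma^{-1}\log^4(n/\varepsilon))}$.*

Only thinned samples are needed. For instance, DPPs with complex Hermitian kernels are strongly Rayleigh [6], hence SLC. So Theorem 6 gives a quasi-polynomial algorithm for the problem of [1] when each particle is lost with a constant probability.

Given samples from $\nu$ itself, we can do the thinning ourselves.

**Corollary 7.** *From samples of any SLC distribution $\nu$ one can construct, in time $n^{O(\sigma^{-1}\log^4(n/\varepsilon))}$, a sampler whose output $\widehat S$ can be coupled with $S\sim\nu$ so that*
$$\Pr(\widehat S\not\subseteq S)\le\varepsilon\qquad\text{and}\qquad\mathbb E\,|S\,\triangle\,\widehat S|\le\sigma\,\mathbb E|S|+\varepsilon .$$

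In particular, with probability $1-\varepsilon$ the generated set obeys any unknown budget or matroid constraint that the data obey.

If we measure the log-likelihood per item, then no thinning is needed and constant degree suffices.

**Theorem 8.** *On samples from any SLC distribution $\pi$, Algorithm 1 with $d=O(\varepsilon^{-1}\log^2(1/\varepsilon))$ achieves*
$$\mathbb E\,\mathrm{KL}(\pi\,\|\,\widehat\pi)\le\varepsilon\,\big(\mathbb E_\pi|S|+1\big)$$
*in time $n^{O(\varepsilon^{-1}\log^2(1/\varepsilon))}$.*

By Proposition 2, Corollary 7 and Theorem 8 apply to the distributions proportional to $\det(L_S)^\alpha\mathbf 1\{|S|\le k\}$. The matrix $L\succeq0$, the exponent $\alpha\in(0,1]$ and the budget $k$ may all be unknown, and the bounds do not depend on them.

The proof also gives a structural statement about dependence in SLC distributions.

**Corollary 9.** *There is an absolute constant $C$ with the following property. If $\nu,\nu'$ are SLC and $\nu[R]=\nu'[R]$ whenever $|R|\le C\sigma^{-1}\log^4(n/\varepsilon)$, then*
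$$d_{\mathrm{TV}}(\nu_{1-\sigma},\nu'_{1-\sigma})\le\varepsilon .$$

## 5 Lower bounds

The next bounds hold for algorithms with unlimited running time. They are proved in Appendix C.

**Theorem 10.** *Let $n$ be sufficiently large. Suppose an algorithm takes $N$ samples from an arbitrary SLC distribution $\nu$ and, with probability at least $2/3$, outputs a distribution within total variation distance $0.4$ of $\nu_{1-\sigma}$.*

1. *If $n^{-1/20}\le\sigma\le1/2$, then $N\ge n^{\Omega(\sigma^{-1}\log n)}$.*
2. *If $\sigma=0$, then $N\ge2^{\Omega(n^{1/5})}$.*

So for $\sigma$ in this range and constant $\varepsilon$, the exponent in Theorem 6 is optimal up to a factor $O(\log^3n)$. Part 2, applied with $\varepsilon=1/(10n+10)$, shows that the cost in Theorem 8 cannot be polynomial in both $n$ and $1/\varepsilon$.

## 6 Discussion

Strong log-concavity was known to make sampling efficient when the distribution is given. We have shown that it also permits learning when only samples are given. The running times are theoretical, and we have not evaluated the algorithm empirically.

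Several questions remain. We do not know whether the guarantee of Corollary 7 on $\mathbb E|S\triangle\widehat S|$ can be achieved in polynomial time for fixed $\sigma$. Theorem 10 does not exclude this. Theorem 8 does not imply it, because a small KL divergence per item does not force the generated samples to be typical. It would also be useful to have an efficient learner whose output is SLC, and to determine the correct power of $\log n$ in Theorem 6.

## A Proofs of the approximation theorems

### A.1 The thinning process

For $0<t<1$ let
$$w(T)=\partial^Tf((1-t)\mathbf 1)=\sum_{S\supseteq T}\pi(S)(1-t)^{|S\setminus T|},\qquad\text{so that}\qquad\pi_t(T)=t^{|T|}w(T).$$
We have $w(T)>0$ exactly when $T$ is contained in a member of the support of $\pi$. We set $g_t=0$ on all other sets. These values receive zero weight in the identities below.

For distinct $i,j\notin T$ put
$$\lambda_i(T)=\frac{w(T\cup i)}{w(T)},\qquad\lambda_{ij}(T)=\frac{w(T\cup\{i,j\})}{w(T)} .$$
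Set $\lambda_i=0$ for $i\in T$, and $\lambda_{ij}=0$ if $i=j$ or either index is in $T$.

Given the history up to time $t$, with $X_t=T$, the set $S\setminus T$ has law $\pi^{t,T}$, and its times are independent and uniform on $(t,1)$. Hence $(X_t)$ is Markov with birth rates $\lambda_i=P_i/(1-t)$.

Strong log-concavity enters through the matrix
$$B_{ij}=\lambda_i\lambda_j-\lambda_{ij},\qquad B=-\nabla^2\log\partial^Tf\,\big|_{(1-t)\mathbf 1}\succeq0. \tag{1}$$
Since $\pi_t(T\cup j)=t\lambda_j(T)\pi_t(T)$ for $j\notin T$, every function $F$ satisfies
$$\mathbb E\sum_{j\in X_t}F(X_t\setminus j,\,j)=t\,\mathbb E\sum_j\lambda_j(X_t)F(X_t,j). \tag{2}$$

**Lemma 11.** *Let $g\ne0$ in $L^2(\pi)$ and let $a(t)=\mathbb E\,g_t(X_t)^2$. Then $a$ is continuous and convex on $[0,1]$, and $\log a(t)$ is a convex function of $\log t$. Moreover $0\le a'(t)\le\mathcal E_\pi(g)$ for $0<t<1$.*

*Proof.* Both $w$ and $wg_t$ satisfy the equation $\partial_tv(T)=-\sum_{j\notin T}v(T\cup j)$. Writing $u_i=D_ig_t$ and $u_{ij}=D_iD_jg_t$, we obtain
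$$\partial_tg_t=-\sum_j\lambda_ju_j .$$
The quadratic variation of the martingale $g_t(X_t)$ gives
$$a'=\mathbb E\sum_i\lambda_iu_i^2=\sum_Tt^{|T|}\sum_{i\notin T}w(T\cup i)\,u_i(T)^2. \tag{3}$$
Directly from the definitions,
$$\lambda_i\,D_i\Big(\sum_j\lambda_ju_j\Big)=\sum_j\big(\lambda_{ij}u_{ij}-B_{ij}u_j\big). \tag{4}$$
Let $c=\mathbb E\sum_{i,j}\lambda_{ij}u_{ij}^2$ and $\kappa=\mathbb E\sum_{i,j}B_{ij}u_iu_j$. By (1), $\kappa\ge0$.

Differentiate (3). The factors $t^{|T|}$ and $w(T\cup i)$ together contribute $\mathbb E\sum_{i,j}\lambda_{ij}\big((u_i+u_{ij})^2-u_i^2\big)$. By (4), the factor $u_i^2$ contributes $-2\,\mathbb E\sum_{i,j}\lambda_{ij}u_iu_{ij}+2\kappa$. Thus
$$a''=c+2\kappa\ge0. \tag{5}$$

Next define
$$\mathcal Lg_t(T)=\sum_{j\in T}u_j(T\setminus j)-t\sum_j\lambda_j(T)u_j(T).$$
By (2), every function $v$ satisfies
$$\mathbb E[v\,\mathcal Lg_t]=t\,\mathbb E\sum_i\lambda_iu_i\,D_iv .$$
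Taking $v=g_t$ gives $\mathbb E[g_t\mathcal Lg_t]=ta'$.

Now take $v=\mathcal Lg_t$. Applying $D_i$ to the first sum in $\mathcal Lg_t$ gives $u_i(T)+\sum_{j\in T}u_{ij}(T\setminus j)$. Using (2) for this term and (4) for the second sum,
$$
\begin{aligned}
\mathbb E(\mathcal Lg_t)^2&=ta'+t^2\,\mathbb E\sum_{i,j}\lambda_{ij}(u_i+u_{ij})u_{ij}-t^2\,\mathbb E\sum_{i,j}\lambda_{ij}u_iu_{ij}+t^2\kappa\\
&=ta'+t^2(c+\kappa).
\end{aligned}
$$
Cauchy–Schwarz and (5) now give
$$(ta')^2\le a\,(ta'+t^2a'').$$
We also have $a(t)>0$, because $g_t(T)\ne0$ for an inclusion-maximal $T$ with $\pi(T)g(T)\ne0$. So the last inequality says that $\log a$ is convex in $\log t$.

Continuity at $0$ is clear. As $t\to1$,
$$0\le a(1)-a(t)=\mathbb E\big(g(S)-g_t(X_t)\big)^2\le\mathbb E\big(g(S)-g(X_t)\big)^2=(1-t)\,\mathcal E_\pi(g)+o(1-t).$$
This gives continuity at $1$ and, by convexity, the bound on $a'$. ∎

### A.2 Damping and dimension-free approximation

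*Proof of Theorem 3.* We may assume $g\ne0$. Expanding $(1-t)^{|S\setminus T|}$ gives
$$w(T)g_t(T)=\sum_{R\supseteq T}(-t)^{|R\setminus T|}\,\mathbb E\big[g(S)\mathbf 1\{R\subseteq S\}\big].$$
The terms with $|R|\le d$ vanish. As $t\to0$ we have $w(T)\to\pi[T]$, so each set $T$ contributes $O\big(t^{|T|+2\max(0,\,d+1-|T|)}\big)$ to $a(t)$. Hence $a(t)=O(t^{d+1})$, with a constant that may depend on $\pi$ and $g$.

The function $x\mapsto\log a(e^x)-(d+1)x$ is therefore convex and bounded above on $(-\infty,0]$. Such a function is nondecreasing. Comparing $x=\log t$ with $x=0$ proves the theorem. ∎

*Proof of Theorem 4.* By Lemma 11, $\operatorname{Var}_\pi g=a(1)-a(0)\le\mathcal E_\pi(g)$.

Let $r$ be the component of $g$ orthogonal to $\mathcal P_d$, and let $a_r(t)=\mathbb E\,r_t(X_t)^2$. Expression (3) is a positive semidefinite quadratic form in $g$. Since $\mathbb Er=0$, Cauchy–Schwarz for this form gives
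$$\|r\|^2=\mathbb E[rg]=\int_0^1\frac{d}{dt}\mathbb E[r_tg_t]\,dt\le\sqrt{\mathcal E_\pi(g)}\int_0^1\sqrt{a_r'(t)}\,dt .$$
Integration by parts and Theorem 3 give
$$\int_0^1a_r'\,t^{-d/2}\,dt=\|r\|^2+\frac d2\int_0^1a_r\,t^{-d/2-1}\,dt\le\frac{2(d+1)}{d+2}\|r\|^2 .$$
Since $\int_0^1t^{d/2}dt=2/(d+2)$, another use of Cauchy–Schwarz yields
$$\|r\|^2\le\frac{4(d+1)}{(d+2)^2}\,\mathcal E_\pi(g)\le\frac{4\,\mathcal E_\pi(g)}{d+1}.\qquad∎$$

### A.3 Prediction from a sparse sample

We first prove a version of Theorem 5 for very small $t$. In this subsection, sums over $R$ include only sets with positive inclusion probability.

**Lemma 12.** *Let $\mu$ be SLC and $j\ge1$. Suppose $\mathbb E_{\mu^R}D_RF=0$ for all $|R|<j$ with $\mu[R]>0$. Then*
$$\mathbb E_\mu F^2\le j!\sum_{|R|=j}\mu[R]\,\mathbb E_{\mu^R}(D_RF)^2 .$$

*Proof.* Let $A_k=\sum_{|R|=k}\mu[R]\,\mathbb E_{\mu^R}(D_RF)^2$. For $|R|<j$, the variance bound of Theorem 4 for $\mu^R$ gives
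$$\mu[R]\,\mathbb E_{\mu^R}(D_RF)^2\le\sum_{i\notin R}\mu[R\cup i]\,\mathbb E_{\mu^{R\cup i}}(D_{R\cup i}F)^2 .$$
Hence $A_k\le(k+1)A_{k+1}$ for $k<j$, and $A_0\le j!A_j$. ∎

The dual of this inequality bounds the higher differences of conditional expectations.

**Lemma 13.** *Let $\mu$ be SLC and let $G(R)=\mathbb E_\mu[g(S)\mid R\subseteq S]$. Then for $j\ge1$,*
$$\sum_{|R|=j}\mu[R]\,\big(D_RG(\varnothing)\big)^2\le j!\;\mathbb E_\mu g^2 .$$

*Proof.* Put $c_R=D_RG(\varnothing)$ and $A=\sum_{|R|=j}\mu[R]c_R^2$. Define
$$F(S)=\sum_{|R|=j}\mu[R]\,c_R\sum_{R'\subseteq R}(-1)^{|R\setminus R'|}\,\frac{\mathbf 1\{R'\subseteq S\}}{\mu[R']} .$$
Then $\mathbb E_\mu[gF]=A$, and $D_RF=c_R$ for $|R|=j$. For $|R_0|<j$,
$$\mathbb E_{\mu^{R_0}}D_{R_0}F=\sum_{|R|=j,\ R\supseteq R_0}\frac{\mu[R]\,c_R}{\mu[R_0]}\sum_{R_0\subseteq R'\subseteq R}(-1)^{|R\setminus R'|}=0 .$$
Lemma 12 gives $\mathbb E_\mu F^2\le j!A$. By Cauchy–Schwarz, $A^2\le j!A\,\mathbb E_\mu g^2$. ∎

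**Lemma 14.** *Let $\pi$ be SLC, $|g|\le1$, $0<s<1$ and $j\ge1$. There is a polynomial $q(T)=\sum_{|R|<j}c_R\mathbf 1\{R\subseteq T\}$ such that*
$$\mathbb E_{\pi_s}(g_s-q)^2\le(j!)^2\Big(\frac s{1-s}\Big)^j\qquad\text{and}\qquad|c_R|\le2^j(2n)^{j-1-|R|}.$$

*Proof.* Write $\mu=\pi_s$, and set $c_R=0$ if $\mu[R]=0$. Define the other coefficients in order of decreasing $|R|$ by
$$c_R=\mathbb E_{\mu^R}D_Rg_s-\sum_{R'\supsetneq R,\ |R'|<j}\frac{\mu[R']}{\mu[R]}\,c_{R'} .$$
Then $F=g_s-q$ satisfies the hypothesis of Lemma 12.

We have $|D_Rg_s|\le2^j$. With $k=j-1-|R|$, induction gives
$$|c_R|\le2^j\Big(1+\sum_{i=1}^kn^i(2n)^{k-i}\Big)\le2^j(2n)^k .$$

Since $D_Rq=0$ for $|R|=j$, Lemma 12 gives
$$\mathbb E_\mu(g_s-q)^2\le j!\sum_T\ \sum_{|R|=j,\ R\cap T=\varnothing}\pi_s(T\cup R)\,\big(D_Rg_s(T)\big)^2 .$$
For $R'\subseteq R$ as in this sum, the formula for $w$ shows that
$$\pi_s(T\cup R)=\pi_s(T)\Big(\frac s{1-s}\Big)^j\pi^{s,T}[R],\qquad g_s(T\cup R')=\mathbb E_{U\sim\pi^{s,T}}\big[g(T\cup U)\mid R'\subseteq U\big].$$
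By Lemma 13 for $\pi^{s,T}$, the inner sum is at most $\pi_s(T)\,j!\,(s/(1-s))^j$. Summing over $T$ completes the proof. ∎

### A.4 From sparse samples to all times

*Proof of Theorem 5.* Let $h=\sigma/(8j^2)$. If $t<2h$, then $t/(1-t)\le1/(4j^2)$, and Lemma 14 already gives error at most $2^{-j}$. So assume $t\ge2h$, and put $t'=t-h$.

Condition on $X_{t'}=T$. The increment $V=X_t\setminus X_{t'}$ is a thinning of the SLC distribution $\pi^{t',T}$, with parameter $s=h/(1-t')$. This parameter satisfies
$$\frac s{1-s}=\frac h{1-t}\le\frac1{4j^2}.$$
Apply Lemma 14 to $\pi^{t',T}$ and $g(T\cup\cdot)$, separately for each $T$. We obtain coefficients $c_R(T)$ such that the random variable
$$W=\sum_{|R|<j}c_R(X_{t'})\,\mathbf 1\{R\subseteq V\}$$
satisfies $\|g_t(X_t)-W\|_2\le2^{-j}$. The coefficient bound gives
$$\sum_{|R|<j}\max_T|c_R(T)|\le\sum_{k<j}n^k\,2^j(2n)^{j-1-k}\le(4n)^j .$$

Given $X_t$, each of its items belongs to $X_{t'}$ independently with probability $\gamma=t'/t\in[1/2,\,1-h]$. Moving the items of $R$ from $V$ to $X_{t'}$ shows that
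$$\mathbb E[W\mid X_t]=\mathbb E[H(X_{t'})\mid X_t],\qquad\text{where}\qquad H(T)=\sum_{R\subseteq T,\ |R|<j}\Big(\frac{1-\gamma}\gamma\Big)^{|R|}c_R(T\setminus R).$$
Since $\gamma\ge1/2$, we have $|H|\le(4n)^j$.

Let $r$ be the component of $g_t$ orthogonal to $\mathcal P_d$ in $L^2(\pi_t)$. Theorem 3, applied to $\pi_t$ with parameter $\gamma$, gives
$$\big\|\mathbb E[r(X_t)\mid X_{t'}]\big\|_2\le\gamma^{(d+1)/2}\|r\|\le e^{-hd/2}\|r\|\le(8n)^{-j}\|r\| .$$
Therefore
$$\|r\|^2=\mathbb E\big[r(X_t)\,(g_t(X_t)-W)\big]+\mathbb E\big[r(X_t)H(X_{t'})\big]\le\big(2^{-j}+(4n)^j(8n)^{-j}\big)\|r\| ,$$
so $\|r\|\le2^{1-j}$. ∎

## B Analysis of the learning algorithm

### B.1 From regression error to KL divergence

Let $\phi(x,y)=x\log(x/y)-x+y\ge0$. Fix $i$ and $t$, and write $Z=\mathbf 1\{i\in S\setminus X_t\}$ and $P=P_i(t,X_t)$. The excess risk of a function $Q$ is
$$\mathcal R_{i,t}(Q)=\mathbb E\,\ell(Q(X_t),Z)-\mathbb E[P-P\log P].$$
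If $Q\ge\eta$, then $\mathcal R_{i,t}(Q)=\mathbb E\,\phi(P,Q)$. Clipping to $[\eta,1]$ never increases $\ell$.

**Lemma 15.** *For any polynomials $Q_{i,t}$, measurable in $t$, the generator in Algorithm 1 satisfies*
$$\mathrm{KL}(\pi\,\|\,\widehat\pi)\le\sum_i\int_0^{1-\eta}\frac{\mathcal R_{i,t}(\widehat P_i(t,\cdot))}{1-t}\,dt+3n\eta\log\frac1\eta. \tag{6}$$
*With the polynomials found in training,*
$$\mathbb E\,\mathrm{KL}(\pi\,\|\,\widehat\pi)\le\sum_i\int_0^{1-\eta}\frac{\inf_{Q\in\mathcal P_d}\mathcal R_{i,t}(Q)}{1-t}\,dt+5n\eta\log\frac1\eta. \tag{7}$$

*Proof.* The path density of a birth process is the product of the rates at its jumps, times the exponential of minus its integrated total rate. Let $\widehat\lambda_i$ be the rates of the generator. Taking the expected log-likelihood ratio shows that the KL divergence between the two path laws is
$$\int_0^1\mathbb E\sum_{i\notin X_t}\phi(\lambda_i,\widehat\lambda_i)\,dt .$$
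The true rates may be unbounded near $1$, but the formula holds on each $[0,t_0]$ with $t_0<1$ and passes to the monotone limit. By data processing, it bounds $\mathrm{KL}(\pi\|\widehat\pi)$.

For $t\le1-\eta$ we have $\phi(\lambda_i,\widehat\lambda_i)=\phi(P_i,\widehat P_i)/(1-t)$. For larger $t$, use $\lambda_i\le1/(1-t)$ and $\mathbb E\lambda_i=\pi[i]\le1$. These give $\mathbb E\,\phi(\lambda_i,1)\le1+\log\frac1{1-t}$. The last interval thus contributes at most $n\eta(2+\log(1/\eta))$, which proves (6).

For fixed $i$ and $t$, the training pairs are independent copies of $(X_t,Z)$. The clipped polynomials take values in $[0,1]$ and have pseudo-dimension at most $K=(n+1)^d$. Their Rademacher complexity is therefore $O(\sqrt{K/N})$ [27]. By symmetrization and contraction, the expected largest deviation between their empirical and true losses is $O(\eta^{-1}\sqrt{K/N})$. This is at most $\eta$ for our choice of $N$.

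The empirical loss of $\widehat P_i(t,\cdot)$ exceeds that of any fixed $Q\in\mathcal P_d$ by at most $\eta$. Hence
$$\mathbb E\,\mathcal R_{i,t}(\widehat P_i(t,\cdot))\le\mathcal R_{i,t}(Q)+2\eta .$$
Substituting into (6) proves (7). ∎

Our choice of $\eta$ satisfies $7n\eta\log(1/\eta)\le\varepsilon$.

### B.2 Thinned distributions

*Proof of Theorem 6.* Let $s=(1-\sigma)t\le1-\sigma$, so that $\pi_t=\nu_s$. The process for $\pi$ is the process for $\nu$ run at speed $1-\sigma$. With $g(S)=\mathbf 1\{i\in S\}$, and $g_s$ computed under $\nu$, this gives
$$P_i(t,T)=\frac{(1-\sigma)(1-t)}{1-s}\,\big(g_s(T)-\mathbf 1\{i\in T\}\big).$$
The prefactor is at most $1$.

Take $j=1+\lceil2\log_2(1/\eta)\rceil$ and $d=\lceil16\sigma^{-1}j^3\log(8n)\rceil$. By Theorem 5 for $\nu$, the projection $q$ of $P_i(t,\cdot)$ onto $\mathcal P_d$ in $L^2(\pi_t)$ has error at most $\eta^2$. Since $\ell$ is $(1/\eta)$-Lipschitz,
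$$\mathcal R_{i,t}(q+\eta)\le\eta+\mathbb E\,\phi(P,P+\eta)\le2\eta. \tag{8}$$
Now (7) gives $\mathbb E\,\mathrm{KL}(\pi\|\widehat\pi)\le7n\eta\log(1/\eta)\le\varepsilon$. ∎

*Proof of Corollary 7.* Thin the samples and apply Theorem 6 with accuracy $(\varepsilon/n)^2$. By Pinsker's inequality, $\widehat S$ can be coupled to equal the thinning of $S$, except with probability $\varepsilon/n$. Both claims follow. ∎

*Proof of Corollary 9.* Take $\eta$ and $d$ as in the proof of Theorem 6, with accuracy $\varepsilon^2/2$. The normal equations for the projection $q$ involve only inclusion probabilities of sets of size at most $2d$. They are therefore the same for $\nu$ and $\nu'$.

Use their minimum-norm solution, and set $Q_{i,t}=q+\eta$. This defines a single model $\widehat\pi$. By (6) and (8), both $\mathrm{KL}(\nu_{1-\sigma}\|\widehat\pi)$ and $\mathrm{KL}(\nu'_{1-\sigma}\|\widehat\pi)$ are at most $\varepsilon^2/2$. Pinsker's inequality and the triangle inequality finish the proof. ∎

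### B.3 Log-likelihood per item

Fix $i$ with $p_i=\pi[i]>0$, and let $Y=\lambda_i/p_i$, viewed as a function of $t$ and $X_t$.

**Lemma 16.** *For $0<t<1$,*
$$\mathbb EY=1,\qquad\mathbb EY^2\le\frac1{1-t},\qquad\mathcal E_{\pi_t}(\sqrt Y)\le\frac1{1-t}.$$

*Proof.* Let $\Lambda=\operatorname{diag}(\lambda_j)$. The covariance matrix of the indicator vector under $\pi^{t,T}$ is $(1-t)\Lambda-(1-t)^2B$. Together with (1), this gives $0\preceq B\preceq\Lambda/(1-t)$.

On the coordinates with $\lambda_j>0$, it follows that $B\Lambda^{-1}B\preceq B/(1-t)$. Since $D_j\lambda_i=-B_{ij}/\lambda_j$ and $B_{ii}=\lambda_i^2$, the $i$th diagonal entry reads
$$\sum_j\lambda_j(D_jY)^2\le\frac{Y^2}{1-t}. \tag{9}$$
If $Y=0$, both sides vanish.

The process $Y$ is a martingale with $Y_0=1$, because $\lambda_i$ is the conditional expectation of $\mathbf 1\{i\in S,\ \tau_i>t\}/(1-t)$. So (9) gives $\frac d{dt}\mathbb EY^2\le\mathbb EY^2/(1-t)$, which proves the second bound.

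Finally, $(D_j\sqrt Y)^2\le(D_jY)^2/Y$ when $Y>0$. By (2) and (9), $\mathcal E_{\pi_t}(\sqrt Y)\le t\,\mathbb EY/(1-t)$. ∎

*Proof of Theorem 8.* Let $k\ge3$ and $d=2k$. For each $t$ we construct a positive $\widetilde Y\in\mathcal P_d$ with small $\mathbb E\,\phi(Y,\widetilde Y)$.

If $1-t<1/k$, take $\widetilde Y=1$. By Jensen's inequality and Lemma 16,
$$\mathbb E\,\phi(Y,1)=\mathbb E[Y\log Y]\le\log\mathbb EY^2\le\log\frac1{1-t}.$$

Otherwise put $\theta=1/(k(1-t))\in[1/k,1]$. Theorem 4 gives $q\in\mathcal P_{k-1}$ with $\mathbb E(\sqrt Y-q)^2\le4\theta$. Take $\widetilde Y=q^2+\theta$. Then
$$\mathbb E\Big(\sqrt Y-\sqrt{\widetilde Y}\Big)^2\le2\,\mathbb E(\sqrt Y-|q|)^2+2\theta\le10\theta .$$
We use the elementary inequality
$$\phi(x,y)\le\big(2+\log_+(x/y)\big)(\sqrt x-\sqrt y)^2 .$$
With $v=\sqrt{x/y}$, it follows from $\log v\le(v^2-1)/(2v)$ for $v\ge1$ and $\log v\le2(v-1)/(v+1)$ for $v\le1$.

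The logarithmic term is nonzero only when $Y>\widetilde Y$. In that case $\big(\sqrt Y-\sqrt{\widetilde Y}\big)^2\le Y$, and
$$\log(Y/\widetilde Y)\le\log(k/\theta)+Y/k\le2\log k+Y/k .$$
Hence
$$\mathbb E\,\phi(Y,\widetilde Y)\le10\theta(2+2\log k)+\mathbb EY^2/k\le(21+20\log k)\,\theta .$$
Combining the two ranges of $t$,
$$\int_0^1\mathbb E\,\phi(Y,\widetilde Y)\,dt\le\frac{(21+20\log k)\log k+1+\log k}{k}.$$
This is at most $\varepsilon$ for some $k=O(\varepsilon^{-1}\log^2(1/\varepsilon))$.

Now take $Q=(1-t)p_i\widetilde Y+\eta$, or $Q=\eta$ if $p_i=0$. The function $\phi$ is homogeneous of degree one, and $\phi(x,y+\eta)\le\phi(x,y)+\eta$. Therefore
$$\mathcal R_{i,t}(Q)\le(1-t)\,p_i\,\mathbb E\,\phi(Y,\widetilde Y)+\eta .$$
By (7),
$$\mathbb E\,\mathrm{KL}(\pi\|\widehat\pi)\le\varepsilon\sum_ip_i+6n\eta\log(1/\eta)\le\varepsilon\,(\mathbb E|S|+1).\qquad∎$$

## C The local criterion and the lower bounds

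We use two published facts.

- **[4].** Let $F$ be homogeneous of degree $m\ge2$ with nonnegative coefficients. Suppose that no derivative of order at most $m-2$ is a sum of two nonzero polynomials in disjoint sets of variables. Suppose also that the Hessian of each derivative of order $m-2$ has at most one positive eigenvalue. Then all derivatives of $F$ are log-concave on the positive orthant.
- **[8, 25].** If a symmetric matrix with nonnegative entries has at most one positive eigenvalue, then so does its entrywise $\alpha$th power for $0<\alpha\le1$.

*Proof of Proposition 2.* Necessity is log-concavity of $\partial^Tf$ at $z=0$.

For sufficiency, take $m\ge n+2$ and consider the scaled homogenization of [25],
$$F_m(z,y)=\sum_S\pi(S)\,\frac{y^{m-|S|}}{(m-|S|)!}\prod_{i\in S}z_i .$$
Consider a nonzero derivative of order at most $m-2$. Each $z_i$ that occurs in it shares a monomial with $y$, since the support is closed under subsets. So the derivative does not decompose.

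The nonzero quadratic derivatives have Hessians
$$\begin{pmatrix}\pi(T)&\big(\pi(T\cup j)\big)_j\\[2pt]\big(\pi(T\cup i)\big)_i&\big(\mathbf 1\{i\ne j\}\,\pi(T\cup\{i,j\})\big)_{i,j}\end{pmatrix}.$$
By a Schur complement, such a matrix has at most one positive eigenvalue exactly when the stated condition holds. So all derivatives of $F_m$ are log-concave. As $m\to\infty$, the polynomial $m!\,m^{-m}F_m(z,m)$ converges coefficientwise to $f(z)$. Hence $\pi$ is SLC.

Taking a power preserves the condition, by the second fact. Truncating at size $k$ leaves the matrix in the proposition unchanged when $|T|\le k-2$. It gives a positive semidefinite matrix of rank at most one when $|T|=k-1$, and the zero matrix when $|T|=k$. ∎

*Proof of Theorem 10.* Let $k=\lfloor n^{1/5}\rfloor$. In part 1 take $r=\lfloor\log n/(30\sigma)\rfloor$, and in part 2 take $r=\lfloor k/2\rfloor$. In both cases $e^{3\sigma r}\le n^{1/10}$. Put $M=\binom kr$.

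*The family.* For $R,S\subseteq[k]$ let $\chi_R(S)=\prod_{i\in R}(2\cdot\mathbf 1\{i\in S\}-1)$. For $\xi\in\{\pm1\}^M$ define
$$h_\xi=M^{-1/2}\sum_{|R|=r}\xi_R\,\chi_R .$$
By Hoeffding's inequality and a union bound, at least half of all $\xi$ satisfy $\|h_\xi\|_\infty\le2\sqrt k$. A Hamming ball of radius $M/4$ contains at most $2^Me^{-M/8}$ points. So we can greedily choose a set $\Xi$ of at least $e^{M/8}/2$ such vectors, at pairwise distance at least $M/4$.

Let $\beta=k^{-3/2}/20$. For $\xi\in\Xi$ define the distribution $\mu_\xi=2^{-k}(1+\beta h_\xi)$. Since $|\beta h_\xi|\le1/(10k)$, for distinct $i,j\notin T$ we have
$$\left|1-\frac{\mu_\xi(T)\,\mu_\xi(T\cup\{i,j\})}{\mu_\xi(T\cup i)\,\mu_\xi(T\cup j)}\right|\le\frac1k .$$
After scaling to unit diagonal, the matrix in Proposition 2 is diagonally dominant. Thus $\mu_\xi$ is SLC.

Let $\nu_\xi$ be the product of $L=\lfloor n/k\rfloor$ copies of $\mu_\xi$ on disjoint blocks, with the remaining items always absent. This distribution is also SLC.

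*Separation after thinning.* Put $t=1-\sigma$ and
$$\widetilde\chi_R(T)=\prod_{i\in R}\big(2t^{-1}\mathbf 1\{i\in T\}-1\big).$$
Then $\mathbb E[\widetilde\chi_R(X_t)\mid S]=\chi_R(S)$. Under the thinned uniform distribution, the functions $\widetilde\chi_R$ with $|R|=r$ are orthogonal, and each has squared norm $(2/t-1)^r\le e^{3\sigma r}$.

For distinct $\xi,\xi'\in\Xi$ consider the statistic
$$F=M^{-1/2}\sum_{|R|=r}(\xi_R-\xi'_R)\,\widetilde\chi_R .$$
Its means under the thinnings of $\mu_\xi$ and $\mu_{\xi'}$ differ by $\beta M^{-1}\|\xi-\xi'\|_2^2\ge\beta$. Both thinnings have density at most $2$ relative to the thinned uniform distribution. So the variance of $F$ is at most $8n^{1/10}$ under each.

Average $F$ over the $L$ blocks. By Chebyshev's inequality, this distinguishes the thinnings of $\nu_\xi$ and $\nu_{\xi'}$ with error probability at most
$$\frac{32\,n^{1/10}}{L\beta^2}=O(n^{-1/10}).$$
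For large $n$, their total variation distance therefore exceeds $0.8$.

*Counting samples.* It follows that the learner identifies a uniformly random $\xi\in\Xi$ with probability at least $2/3$. Each sample has at most $n$ bits, so Fano's inequality gives $N=\Omega(M/n)$.

In part 1 we have $r\le\sqrt k$ for large $n$, so $M\ge(k/r)^r\ge k^{r/2}=n^{\Omega(\sigma^{-1}\log n)}$. In part 2, $M=2^{\Omega(k)}$. ∎
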